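# The Complexity of the Optimal Monotone Correction of Two Recognition Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—The problem of constructing a monotone correction operation with the least number of defective pairs is studied for two algorithmic operators and $q$ precedents. It is shown to be polynomially solvable for three classes and NP-hard for four. If the estimate vectors form an order of fixed width $w\ge2$, the four-class problem is solved in $O(q^w)$ operations. Under the strong exponential time hypothesis, this exponent cannot be lowered for any $w$. The results extend to every fixed monotone system of penalties for defective pairs: the problem is polynomially solvable if the penalties satisfy Ptolemy's identity, and both lower bounds hold otherwise. For two operators, unit penalties, and any number of classes, a polynomial-time approximation scheme is constructed.

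## 1. INTRODUCTION

Consider precedents $x_1,\dots,x_q$, each belonging to one of the ordered classes $1,\dots,m$, and real-valued algorithmic operators $B_1,\dots,B_p$. We identify a precedent $x$ with its vector of estimates $a=(B_1(x),\dots,B_p(x))$ and write $y(a)$ for its class. These vectors form a *sample* $X\subset\mathbb R^p$, ordered coordinatewise. The *width* of $X$ is the largest number of pairwise incomparable points in it.

A monotone correction operation is given by a nondecreasing function $f:\mathbb R^p\to\mathbb R$. A pair $(a,b)$ is *defective* for $f$ if $y(a)<y(b)$ and $f(a)\ge f(b)$.

Working in Zhuravlev's algebraic approach [2], Vorontsov [1, Problem 2] posed the problem of finding $f$ with the fewest defective pairs; see also [3]. It has to be solved at every step of his construction of a basis, starting from $p=2$. The method proposed in [1] deletes and reinserts precedents greedily, and no bound on its distance from the optimum is given there.

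Three groups of known results bear on this problem.

1. *Pointwise functionals.* If misclassified precedents are counted instead of pairs, an optimal monotone function is found in polynomial time for any number of classes [4].

2. *Distances between orders.* If all the labels are different, the problem asks for the Kendall distance from a linear order to the nearest linear extension of a partial order. Brandenburg, Gleißner, and Hofmeier [5] proved that this is NP-hard and gave a 2-approximation. Hardness for $p=2$ can be deduced from the hardness of one-sided crossing minimization for forests of stars [6]. In both cases, the number of classes grows with the sample.

3. *Scheduling.* Building on the work of Correa and Schulz [7], Ambühl and Mastrolilli [8] showed that the weighted sum of completion times on one machine can be minimized in polynomial time under two-dimensional precedence constraints.

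Our purpose is to determine how far the method of [1] can be improved for $p=2$. Section 3 observes that the result of [8] yields an exact polynomial method for three classes. The main result, Theorem 3 in Section 4, shows that a fourth class makes the problem NP-hard. It also shows that, under the strong exponential time hypothesis, the straightforward dynamic program has the optimal exponent for every fixed width $w\ge2$. Section 5 lowers the approximation factor 2 to $1+\varepsilon$ for two operators, with equal labels allowed.

The lower bounds carry over to every $p\ge2$, since an operator may be repeated. The algorithms are given for $p=2$ only.

## 2. CORRECTION OPERATIONS AND LINEAR EXTENSIONS

From now on, $p=2$. We allow defective pairs to have different costs.

**Definition 1.** A *monotone penalty* is a family of nonnegative integers $c_{ij}$, $1\le i<j\le m$, such that $c_{ij}\le c_{i'j'}$ whenever $i'\le i<j\le j'$. The *unit penalty* is $c_{ij}\equiv1$.

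**Problem 1.** Given a sample $X\subset\mathbb R^2$ and its classes, find a monotone $f$ minimizing the sum $Q(f)$ of the penalties $c_{y(a)y(b)}$ over all defective pairs $(a,b)$.

The unit penalty gives the functional of [1]. We denote the minimum by $Q^*$. The points of $X$ are assumed to be distinct; this restriction is removed at the end of the section.

A *linear extension* is an arrangement $\sigma$ of $X$ in which $a$ precedes $b$ whenever $a<b$. An *ideal* is a subset of $X$ that contains, with each point, all smaller points of $X$. Every prefix of a linear extension is an ideal. For an arrangement $\sigma$, let $Q(\sigma)$ be the sum of $c_{y(a)y(b)}$ over its *inversions*, i.e., the pairs in which $y(a)<y(b)$ and $b$ precedes $a$.

The following reformulation is implicit in [1].

**Lemma 1.** *Problem 1 is equivalent to minimizing $Q(\sigma)$ over the linear extensions of $X$.*

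**Proof.** Given $f$, sort $X$ by the values of $f$, breaking ties by the sum of the coordinates. This gives a linear extension, all of whose inversions are defective for $f$. Conversely, given $\sigma$, let $f(u)$ be the largest position in $\sigma$ of a point $a\le u$, or zero if there is none. This function is monotone, and its defective pairs are exactly the inversions of $\sigma$. ∎

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Define a skew-symmetric bilinear form $\omega$ by $\omega(e_i,e_j)=c_{ij}$ for $i<j$. As an argument of $\omega$, a set $U\subseteq X$ stands for $\sum_{a\in U}e_{y(a)}$. If a segment $U$ of an arrangement is immediately followed by a segment $V$, then exchanging them changes the functional by

$$\Delta Q=\omega(U,V).\tag{2.1}$$

**Definition 2.** A chain in $X$ is a *bundle* if the class does not increase along it, and every other point of $X$ is below all its points, above all of them, or incomparable with all of them.

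The next lemma uses an exchange argument familiar from scheduling [9].

**Lemma 2.** *Let the penalty be monotone, and let $X$ be partitioned into bundles. Any linear extension can be transformed in polynomial time, without increasing $Q$, into one in which every bundle occupies consecutive positions.*

**Proof.** Call a maximal segment consisting of points of one bundle a run. Suppose that $U$ and $V$ are successive runs of the same bundle, and let $Z$ be the segment between them. The points of $Z$ are incomparable with this bundle. We may therefore exchange $U$ with $Z$, or $Z$ with $V$. By (2.1), these exchanges change $Q$ by $\omega(U,Z)$ and $-\omega(V,Z)$, respectively.

Since the penalty is monotone, $\omega(e_i,e_j)$ is nonincreasing in $i$ for each $j$. No class in $U$ is lower than a class in $V$, so

$$\omega(U,Z)/|U|\le\omega(V,Z)/|V|.$$

Thus, one of the two changes is nonpositive. Either exchange reduces the total number of runs, so fewer than $q$ exchanges suffice. ∎

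If some estimate vectors coincide, number the copies of each vector by an index $t$ in nonincreasing order of class. Replace the coordinates by the ranks in the lexicographic orders of $(B_1,B_2,t)$ and $(B_2,B_1,t)$. The copies become a bundle, in which every pair of different classes remains defective. By Lemma 2, the new problem is equivalent to the original one.

## 3. EXACT CONSTRUCTION OF A CORRECTION OPERATION

In this section and the next, the number $m$ and a monotone penalty are fixed.

**Definition 3.** A penalty is *Ptolemaic* if

$$c_{ik}c_{jl}=c_{ij}c_{kl}+c_{il}c_{jk}\qquad\text{for all } i<j<k<l.\tag{3.1}$$

For $m\le3$, every penalty is Ptolemaic. The penalty $c_{ij}=j-i$ is Ptolemaic for every $m$. The unit penalty is not Ptolemaic for $m\ge4$.

We use the following result of [8]. *Suppose that jobs have nonnegative integer durations and weights, and that their precedence order is the intersection of two linear orders. Then a feasible sequence on one machine with the least weighted sum of completion times can be found in polynomial time.*

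**Theorem 1.** *For a Ptolemaic monotone penalty, Problem 1 is solvable in polynomial time.*

**Proof.** If $c_{1m}=0$, all penalties vanish. Otherwise, put $c_{ii}=0$, $\tau_i=c_{1i}$, and $\nu_i=c_{im}$. Then

$$c_{1m}\,\omega(e_i,e_j)=\nu_i\tau_j-\nu_j\tau_i.\tag{3.2}$$

By skew symmetry, it suffices to check this for $i<j$. It is immediate if $i=1$ or $j=m$, and otherwise it is (3.1) for the classes $1,i,j,m$.

Regard a point of class $i$ as a job of duration $\tau_i$ and weight $\nu_i$. Exchanging adjacent jobs of classes $i$ and $j$ changes the weighted sum of completion times by the right-hand side of (3.2). By (2.1), this sum differs from $c_{1m}Q(\sigma)$ by a constant. The order on $X$ is the intersection of the two lexicographic orders, so the result of [8] applies. ∎

For an arbitrary penalty, there is the standard dynamic program over ideals [10]. We record its complexity for comparison with the lower bound.

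**Theorem 2.** *For fixed $w\ge2$, Problem 1 on samples of width $w$ is solvable in $O(q^w)$ operations.*

**Proof.** Scan the points lexicographically and put each on the first chain whose last point is below it, opening a new chain when necessary. A point put on chain $j>1$ has a larger first coordinate and a smaller second coordinate than the current last point of chain $j-1$. Tracing these points back gives an antichain of size $j$. Hence, at most $w$ chains are opened.

An ideal is determined by the numbers of its points in these chains, so there are $O(q^w)$ ideals. In $O(q^2)$ operations, tabulate the number of predecessors of every point in every chain, and the class counts of all prefixes of the chains. One can then test in constant time whether a point may be appended to an ideal, and compute the penalty for the inversions this creates. An optimal extension is a shortest path from $\varnothing$ to $X$ in the resulting acyclic graph. ∎

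## 4. A LOWER BOUND FOR FOUR CLASSES

We first show that any four classes violating (3.1) can simulate a problem on lattice paths. We then encode satisfiability in that problem.

A *path* is a finite sequence of nonzero *steps* $s=(\xi_s,\eta_s)\in\mathbb Z^2$. Its *size* is $\sum_s(|\xi_s|+|\eta_s|)$. A *merge* of several paths executes all their steps one at a time, preserving the order within each path. The current *height* of a path is the sum of $\eta_s$ over its executed steps. Let $H(s)$ be the total height of the paths not containing $s$ at the moment when $s$ is executed.

**Problem 2.** Given $w$ paths, find a merge minimizing $\Psi=\sum_s\xi_sH(s)$.

**Lemma 3.** *For every monotone penalty that is not Ptolemaic, there is an integer $\gamma>0$ with the following property. From $w$ nonempty paths of total size $N$, one can construct in $O(N)$ operations a sample of $O(N)$ points and a number $Q_0$ such that*

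$$Q^*=Q_0+\gamma\min\Psi.$$

*The sample uses four classes and consists of $w$ mutually incomparable chains.*

**Proof.** Keep four classes violating (3.1), and renumber them $1,2,3,4$. The determinant of $\omega$ on $\mathbb R^4$ is

$$(c_{12}c_{34}-c_{13}c_{24}+c_{14}c_{23})^2\ne0.$$

Put $S=(1,1,1,1)$. The subspace $\{u:\omega(S,u)=0\}$ is rational and three-dimensional. A nondegenerate form on $\mathbb R^4$ cannot vanish identically on such a subspace, since its orthogonal complement is one-dimensional. Hence, there are integer vectors $u,u'$ with

$$\omega(S,u)=\omega(S,u')=0,\qquad \gamma=\omega(u,u')>0.$$

Let $M$ be an integer exceeding the absolute values of their coordinates. To each step $s$, assign the positive integer vector

$$\mathbf b_s=\xi_su+\eta_su'+M(|\xi_s|+|\eta_s|)S.$$

The multiples of $S$ do not affect the form on these vectors:

$$\omega(\mathbf b_s,\mathbf b_t)=\gamma(\xi_s\eta_t-\xi_t\eta_s).\tag{4.1}$$

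Replace $s$ by the nonincreasing word containing $(\mathbf b_s)_i$ letters $i$ for $i=1,\dots,4$. Each path becomes a word, and the total length $q$ of these words is $O(N)$. Represent the $j$th letter of the $i$th word by the point $(iq+j,\,(w-i)q+j)$, with that letter as its class. We obtain $w$ mutually incomparable chains, in which every step is represented by a bundle.

By Lemma 2, it suffices to consider extensions in which all these bundles are consecutive. Such extensions correspond bijectively to merges. Exchanging a step $s$ with the next step $t$, taken from another path, changes $\Psi$ by $\xi_s\eta_t-\xi_t\eta_s$. By (2.1) and (4.1), it leaves $Q-\gamma\Psi$ unchanged. Any two merges are connected by such exchanges. Thus, $Q-\gamma\Psi$ is a constant $Q_0$, which is computed in one pass through any merge. ∎

**Example 1.** For the unit penalty, $\omega(S,e_i)=2i-5$. One can take $u=(1,0,0,1)$ and $u'=(0,3,0,1)$, which gives $\gamma=1$.

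For $v_0,\dots,v_k\in\{0,1\}^d$, let $\langle v_0,\dots,v_k\rangle$ be the number of coordinates in which all these vectors equal 1. The tuple is *orthogonal* if this number is zero.

Encoding vectors by short words and padding the lists follows the pattern of the lower bounds for sequence comparison in [11, 12]. A control word that forces the behavior of other words is used in [13] for merges subject to regular constraints. The paths and the load-balancing identity (4.2) below are designed for the functional $\Psi$.

**Lemma 4.** *Let $V_0,\dots,V_k$, $k\ge1$, be lists of $n$ vectors from $\{0,1\}^d$ each. In $O(nd^2k^3)$ operations, one can construct $k+1$ paths of total size $O(nd^2k^3)$ and a number $\Psi_0$ such that $\min\Psi<\Psi_0$ if and only if $V_0\times\dots\times V_k$ contains an orthogonal tuple.*

**Proof.** *Step 1. Padding the lists.* Append a coordinate equal to 0 to the vectors of $V_1$, and a coordinate equal to 1 to all other vectors. We continue to write $d$ for the dimension. At each end of $V_1$, add $n$ copies of $(0,\dots,0,1)$. At each end of $V_i$, $i\ge2$, add $n$ copies of its first vector.

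This does not affect the existence of an orthogonal tuple. Moreover, $\langle v_0,\dots,v_k\rangle=1$ whenever $v_1$ is a padding vector.

*Step 2. The paths.* Put

$$\mu=\binom k2+2k,\qquad \Lambda=d\mu+1,\qquad \beta(v)=d\mu-\sum_{j=1}^dv(j).$$

Define two *arches*:

$$A_1=(0,1),(1,0),(0,1),(0,-2),$$
$$A_0=(0,2),(0,-1),(1,0),(0,1),(0,-2).$$

Each arch begins and ends at height 0 and has height 1 or 2 in between. Each contains one *unit step* $(1,0)$. Only $A_0$ reaches height 2 before its unit step.

The *section* of a vector $v$ consists of the arches $A_{v(1)},\dots,A_{v(d)}$ followed by the *separator* $(\Lambda,0)$. For $1\le i\le k$, path $i$ is the concatenation of the sections of the vectors of $V_i$. We call these the *data paths*.

Path 0 is the concatenation, over $v_0\in V_0$, of the sequences

$$(\Lambda,2),\ \ (-\Lambda,g_1),(\Lambda,-g_1),\ \dots,\ (-\Lambda,g_d),(\Lambda,-g_d),\ \ (0,-2),$$

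where $g_j=k-2v_0(j)$. Its steps with $\xi=\Lambda$ are called *forward*, and those with $\xi=-\Lambda$ are called *backward*. The part of a merge from the first to the last forward step of this sequence, inclusive, is the *round* of $v_0$. Inside a round, path 0 has height $2$ or $2+g_j\ge1$. The total size of the paths is $O(nd^2k^3)$.

Assign the *charge* $\Lambda(2k-H(s))$ to a backward step $s$, and the charge $\xi_sH(s)$ to any other step. All heights are nonnegative, and those of the data paths are at most 2. Hence, all charges are nonnegative. Their sum is $\Psi+2k\Lambda nd$.

*Step 3. A lower estimate for one round.* Suppose that the total charge of the round of $v_0$ is less than $\Lambda$. Then all data paths have height 0 at each of its forward steps and height 2 at each of its backward steps. Also, no separator is executed during the round.

The forward steps divide the round into $d$ periods. In each period, every data path executes a positive number of complete arches. A section has only $d$ arches. Therefore, path $i$ executes the arches of the section of a single vector $v_i\in V_i$, with the $j$th arch in the $j$th period.

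Fix $j$. Call a data path *early* if its unit step in this period precedes the backward step, and *late* otherwise. Let $\ell$ be the number of late paths. A late path $i$ has reached height 2 before its unit step, so $v_i(j)=0$.

Of two early paths, the one that makes its unit step first remains at positive height while the other makes its unit step. Of two late paths, the one that makes its unit step last is at positive height during the other's unit step. Each such pair thus contributes at least 1 to the charge. Path 0 contributes 2 for each early unit step and $2+g_j$ for each late one. The charge of the period is therefore at least

$$\binom{k-\ell}2+\binom\ell2+2k+\ell g_j=\mu-v_0(j)+\bigl(\ell-v_0(j)\bigr)^2.\tag{4.2}$$

If $v_0(j)=\dots=v_k(j)=1$, then $\ell=0$, and the square equals 1. Summing over $j$, we find that the charge of the round is at least

$$\beta(v_0)+\langle v_0,\dots,v_k\rangle.\tag{4.3}$$

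*Step 4. Attaining the estimate.* Suppose that the data paths stand at the beginnings of the sections of $v_1,\dots,v_k$. We execute the round of $v_0$ with charge exactly (4.3).

If $v_0(j)=1$ and $v_i(j)=0$ for some $i\ge1$, declare one such path late in period $j$. Otherwise, declare no path late. Execute the period as follows.

(a) The early paths, one after another, execute their arches up to and including the unit step.

(b) Every data path makes one step, reaching height 2. Path 0 then makes the backward step.

(c) The early paths descend to height 0. The late path, if there is one, then completes its arch.

The forward and backward steps have zero charge, and the unit steps have total charge (4.2). The square in (4.2) vanishes unless $v_0(j)=\dots=v_k(j)=1$. This gives (4.3).

*Step 5. The threshold.* Put

$$\Psi_0=\sum_{v_0\in V_0}(\beta(v_0)+1)-2k\Lambda nd.$$

Suppose that there is no orthogonal tuple. By Step 3 and the inequality $\Lambda\ge\beta(v_0)+1$, the round of each $v_0$ has charge at least $\beta(v_0)+1$. The rounds are disjoint and all other charges are nonnegative, so $\Psi\ge\Psi_0$.

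Now suppose that an orthogonal tuple of the original lists contains the $r$th vector of $V_0$. Use this tuple in round $r$. In round $r'\ne r$, use the $r'$th leading padding vector of each data list if $r'<r$, and the $r'$th trailing one if $r'>r$. Each data path then uses its sections in increasing order.

Outside the rounds, keep path 0 at height 0 and advance the data paths one at a time to the required sections, or finally to their ends. This costs nothing. By Steps 1 and 4, round $r$ has charge $\beta(v_0)$, and every other round has charge $\beta(v_0)+1$ for its own vector $v_0$. Thus, $\Psi=\Psi_0-1$. ∎

The *strong exponential time hypothesis* (SETH), originating in [14], states that for every $\delta>0$ there is an $l$ such that the satisfiability of $l$-CNF formulas in $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$.

**Theorem 3.** *Let the penalty be monotone and not Ptolemaic. Restrict Problem 1 to samples that use four classes and consist of mutually incomparable chains. Then:*

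(a) *The problem is NP-hard.*

(b) *If SETH holds, then for every fixed $w\ge2$ and $\varepsilon>0$, no algorithm computes $Q^*$ in $O(q^{w-\varepsilon})$ operations on samples consisting of $w$ chains.*

**Proof.** We apply the splitting of variables due to Williams [15]. Take a CNF formula with $N$ variables and $d$ clauses. Divide the variables into $w$ groups of size at most $\lceil N/w\rceil$. For each assignment to a group, form the vector whose $j$th coordinate is 0 if this assignment satisfies the $j$th clause, and 1 otherwise.

Repeating vectors if necessary, we obtain $w$ lists of length $n=2^{\lceil N/w\rceil}$. They contain an orthogonal tuple exactly when the formula is satisfiable. By Lemmas 4 and 3, satisfiability is decided by the value of $Q^*$ on a sample of $w$ chains with

$$q=O\bigl(2^{\lceil N/w\rceil}d^2w^3\bigr).$$

For $w=N$, this is a polynomial reduction, which proves (a).

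For (b), fix $w$ and assume without loss of generality that $\varepsilon\le1$. The supposed algorithm would decide the satisfiability of any CNF formula in time $2^{(1-\varepsilon/w)N}(N+d)^{O(1)}$, contrary to SETH. ∎

**Corollary.** *For two operators, minimizing the number of defective pairs is polynomially solvable for $m\le3$ and NP-hard for every $m\ge4$. In the latter case, the exponent in Theorem 2 is optimal for every $w\ge2$ under SETH.*

In terms of words, interleaving $w$ words over the alphabet $\{1,2,3,4\}$ with the fewest inversions admits no $O(q^{w-\varepsilon})$ algorithm under SETH. The alphabet does not grow with $w$.

## 5. APPROXIMATE CONSTRUCTION OF A CORRECTION OPERATION

In this section, the penalty is the unit one and $m$ is part of the input. Empty classes are discarded. Since $Q$ is an integer smaller than $q^2$, Theorem 3 excludes a $(1+\varepsilon)$-approximation in time polynomial in both $q$ and $1/\varepsilon$, unless P = NP. We show that each fixed accuracy is attainable in polynomial time.

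The plan is to cut the sample into pieces on which an additive approximation suffices. It comes from the scheme of Kenyon-Mathieu and Schudy [16] for ranking without constraints. Here the cuts must be ideals, and we obtain them by minimizing linear functions.

For $Y\subseteq X$, let $Q^*(Y)$ be the optimum for the sample $Y$. Let $\Phi(Y)$ be the number of unordered pairs of points of $Y$ with different classes.

**Lemma 5.** *For any integer $K\ge1$, a linear extension of $Y$ with at most $Q^*(Y)+3\Phi(Y)/K$ inversions can be found in time $(q+1)^{O(K^2)}$.*

**Proof.** Let $n=|Y|$, and let $n'$ be the number of points outside a largest class. The case $n'=0$ is trivial. Every point differs in class from at least $n'$ points, so $\Phi(Y)\ge nn'/2$.

Make the largest class, and every class with more than $n'/K$ points, a separate *group*. Greedily combine consecutive remaining classes into groups of at most $n'/K$ points. There are $O(K)$ groups.

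A *layering* is a monotone mapping $Y\to\{1,\dots,K\}$ whose layers have at most $\lceil n/K\rceil$ points. Its *table* gives the number of points of each group in each layer. Consider any linear extension that lists the layers in order. The table determines the number $\widetilde Q$ of its inversions between points that differ in both layer and group. At most $n'n/K$ inversions lie within layers, and at most $n'^2/(2K)$ lie within groups. Hence,

$$\widetilde Q\le Q\le\widetilde Q+3\Phi(Y)/K.$$

Cutting an optimal extension into $K$ segments gives a layering with $\widetilde Q\le Q^*(Y)$. It therefore suffices to find all realizable tables, with one layering for each.

Scan the points lexicographically. As the state, keep the current table and the least second coordinate in each layer. A new point may enter a layer exactly when that layer is not full and every previously scanned point in a higher layer has a greater second coordinate. The state determines whether this holds, and there are $(q+1)^{O(K^2)}$ states. ∎

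**Definition 4.** For a class $i$ and a number $\theta$ with $0<|\theta|\le1$, the *score* $h=h_{i,\theta}$ equals $-1$ on the classes below $i$, equals $\theta$ on class $i$, and equals $1$ on the classes above $i$.

Write $h(J)=\sum_{a\in J}h(a)$ and $L_h=\{a:h(a)<0\}$, and put

$$E_h(J)=h(J)-h(L_h)=\sum_{a\in J\triangle L_h}|h(a)|.$$

The ideals minimizing $h$ are closed under intersection. Let $I_h$ be the smallest of them; it is found by a minimum cut computation [17]. For any ideal $J$, comparison of $I_h$ with $I_h\cap J$ and $I_h\cup J$ gives

$$h(I_h\setminus J)\le0\le h(J\setminus I_h).\tag{5.1}$$

Any two scores are comparable pointwise. If $h'\le h$, then $h(I_h\setminus I_{h'})\ge h'(I_h\setminus I_{h'})\ge0$. Thus, $I_h\cap I_{h'}$ also minimizes $h$, and $I_h\subseteq I_{h'}$. The ideals $I_h$ therefore form a chain.

To *split* a linear extension along an ideal $I$ means to list first $I$ and then its complement, preserving the order within each. The result is again a linear extension.

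**Lemma 6.** *Let $\sigma'$ be obtained by splitting $\sigma$ along $I=I_h$, where $h=h_{i,\theta}$. Let $J$ be a prefix of $\sigma$.*

(a) *For every score $h'$, the extension $\sigma'$ has a prefix $J'$ with $E_{h'}(J')\le E_{h'}(J)$.*

(b) *If $E_h(J)\le E$, then $Q(\sigma')\le Q(\sigma)+9E^2/|\theta|$.*

**Proof.** Both $J\cup I$ and $J\cap I$ are prefixes of $\sigma'$. By (5.1), the first satisfies (a) if $h'\le h$, and the second does if $h'\ge h$.

In (b), we use only that $I$ minimizes $h$. Reversing all orders and taking complements if necessary, we may assume that $\theta>0$. Call a point *low*, *middle*, or *high* according as its class is below, equal to, or above $i$. Since $E_h(I)\le E_h(J)\le E$, the set $I\triangle J$ has at most $2E/\theta$ points, of which at most $2E$ are not middle.

Splitting reverses exactly the pairs in which $z\notin I$ precedes $a\in I$. Each changes $Q$ by $\operatorname{sign}(y(a)-y(z))$. There are three kinds of such pairs.

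*Case 1: $z\notin J$.* Fix $z$, and let $V\subseteq I\setminus J$ be the set of points of $I$ following it. By (5.1), $h(V)\le0$, so $V$ has no more high points than low ones. If $z$ is middle or high, its pairs therefore make a nonpositive total contribution. There are at most $E$ low points $z\notin J$, and each contributes at most $2E/\theta$. The total is at most $2E^2/\theta$.

*Case 2: $a\in J$.* Fix $a$, and let $Z\subseteq J\setminus I$ be the set of points outside $I$ preceding it. Let $n_-,n_0,n_+$ count its low, middle, and high points. By (5.1), $n_-\le\theta n_0+n_+$.

A low point $a$ contributes at most $n_--n_0-n_+\le0$. A middle point contributes $n_--n_+\le\theta n_0\le E$, and $J$ has at most $E/\theta$ middle points. A high point contributes at most $2E/\theta$, and $J$ has at most $E$ high points. The total is at most $3E^2/\theta$.

*Case 3: $z\in J$ and $a\notin J$.* Both points lie in $I\triangle J$, and a pair of middle points contributes zero. The total is at most $4E^2/\theta$.

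Adding the three estimates proves (b). ∎

We now describe the method. Given $\varepsilon>0$, put

$$T=\lceil324/\varepsilon\rceil,\qquad C=(T+10)\,9^{T+2},\qquad K=\lceil240C^2/\varepsilon\rceil,\qquad \alpha=\frac1{T(q+1)^2}.$$

**Step 1.** If there is no pair $a<b$ with $y(a)>y(b)$, sort the points by class and then by the sum of the coordinates, and stop. This extension has no inversions. Otherwise, $Q^*\ge1$.

**Step 2.** Compute $I_h$ for all classes $i$ and all $\theta=\pm(j+\alpha)/j'$ with integers $0\le j<j'\le q+1$. Together with $\varnothing$ and $X$, these ideals form a chain with at most $q+1$ members.

**Step 3.** For every pair $I\subset I'$ in this chain, order $I'\setminus I$ by Lemma 5. Define the length of the arc $(I,I')$ as the number of inversions of that order plus the number of pairs $a\in I'\setminus I$, $b\notin I'$ with $y(a)>y(b)$. Find a shortest path from $\varnothing$ to $X$ and concatenate the corresponding orders.

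The result is a linear extension whose number of inversions equals the length of the path.

**Theorem 4.** *For two operators, the unit penalty, and any number of classes, this method yields a monotone correction operation with at most $(1+\varepsilon)Q^*$ defective pairs. For fixed $\varepsilon$, its running time is polynomial.*

**Proof.** The time bound follows from Lemma 5. Assume that $Q^*\ge1$, and let $\sigma$ be an optimal extension. We exhibit a sufficiently short path.

*Displacements.* Sort $\sigma$ by class, preserving its order within classes. Let $J_t$ and $R_t$ be the sets of the first $t$ points before and after sorting, and put $\lambda(t)=|J_t\setminus R_t|$ for $0\le t\le q$. Then $\lambda(0)=\lambda(q)=0$ and $|\lambda(t+1)-\lambda(t)|\le1$.

The sum of the $\lambda(t)$ is the total displacement to the right caused by sorting. A point moves right by at most the number of points of lower classes that follow it in $\sigma$. This gives the Diaconis–Graham inequality [18]

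$$\sum_t\lambda(t)\le Q^*.\tag{5.2}$$

If a class is the set $R_{t_+}\setminus R_{t_-}$, call $[t_-,t_+]$ its *range* and $t_\pm$ *boundaries*. Let $\delta(t)$ be the distance from $t$ to the nearest boundary. Put

$$r(t)=\lambda(t)+\delta(t)+1\le q+1,\qquad \kappa(t)=\lambda(t)+\alpha.$$

*The ideal associated with a position.* Choose a class $i$ whose range $[t_-,t_+]$ contains $t$. Put $\theta=\kappa(t)/r(t)$ if $\delta(t)=t-t_-$, and $\theta=-\kappa(t)/r(t)$ otherwise. Let $h=h_{i,\theta}$ and $I(t)=I_h$. This ideal is computed in Step 2.

The sets $R_t$ and $L_h$ differ in exactly $\delta(t)$ points, all of class $i$. Therefore,

$$E_h(I(t))\le E_h(J_t)\le2\lambda(t)+|\theta|\delta(t)\le3\kappa(t).\tag{5.3}$$

We claim the following.

(∗) *The set $I(t)\triangle R_t$ has at most $4r(t)$ points. At most $4\kappa(t)$ of them lie outside any given class whose range contains $t$.*

By (5.3), $I(t)\triangle L_h$ has at most $3r(t)$ points, of which at most $3\kappa(t)$ are outside class $i$. This proves the first assertion, and the second for class $i$. Another class can be involved only if $t$ is a boundary. In that case, $\delta(t)=0$, and (5.3) gives

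$$|I(t)\triangle R_t|\le2\lambda(t)(\lambda(t)+1)/\kappa(t)\le4\lambda(t).$$

This proves (∗) and also shows that $I(0)=\varnothing$ and $I(q)=X$.

*The choice of positions.* Lay out consecutive half-open intervals of lengths $1/r(0),\dots,1/r(q)$ on the line. Select $t$ if its interval meets a uniformly shifted grid of spacing $T$. This happens with probability $1/(Tr(t))$. By (5.2), some shift gives $\sum\lambda(t)r(t)\le Q^*/T$ over the selected positions.

Fix such a shift and select, in addition, all zeros of $\lambda$. The resulting set $\mathbb S$ contains $0$ and $q$ and satisfies

$$\sum_{t\in\mathbb S}\kappa(t)r(t)\le(Q^*+1)/T\le2Q^*/T.\tag{5.4}$$

Split $\sigma$ successively along the ideals $I(t)$, $t\in\mathbb S$. By Lemma 6(a), when the turn of $t$ comes, the current extension still has a prefix with $E_h\le3\kappa(t)$. By Lemma 6(b), this split costs at most $81\kappa(t)r(t)$. The final extension $\sigma'$ therefore satisfies

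$$Q(\sigma')\le(1+162/T)Q^*.\tag{5.5}$$

Since the selected ideals are nested, all of them are prefixes of $\sigma'$. Arrange them by inclusion and call their successive differences *blocks*.

*The total of $\Phi$ over the blocks.* Let $t<t'$ be neighbors in $\mathbb S$, and put $Y=I(t')\setminus I(t)$. The intervals of the intermediate positions miss the grid, so $\sum_{s=t}^{t'}1/r(s)\le T+2$.

Passing from $s$ to an adjacent position multiplies $r$ by at most $1+2/r(s)$. Hence, the values of $r$ on $[t,t']$ differ by a factor of at most $\exp(2(T+2))\le9^{T+2}$. Also, $t'-t\le(T+2)\max_{[t,t']}r$. By (∗),

$$|Y|\le t'-t+4r(t)+4r(t')\le Cr(s)\qquad\text{for all }s\in[t,t'].\tag{5.6}$$

We show that

$$\Phi(Y)\le8C^2\Bigl(\kappa(t)r(t)+\kappa(t')r(t')+\sum_{t<s<t'}\lambda(s)\Bigr).\tag{5.7}$$

Suppose first that no boundary lies strictly between $t$ and $t'$. Then $R_{t'}\setminus R_t$ lies in one class, and by (∗) at most $4\kappa(t)+4\kappa(t')$ points of $Y$ are outside it. Applying (5.6) at $t$ and $t'$ gives (5.7).

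Suppose instead that $s$ is such a boundary. Since $s\notin\mathbb S$, we have $\lambda(s)\ge1$ and $r(s)=\lambda(s)+1\le2\lambda(s)$. Thus, $\Phi(Y)\le2C^2\lambda(s)^2$ by (5.6). If $\lambda(t')\ge\lambda(s)/2$, then $\kappa(t')r(t')\ge\lambda(s)^2/4$. Otherwise, $\lambda$ takes on $[s,t')$ every integer value from $\lceil\lambda(s)/2\rceil$ to $\lambda(s)$, and these values sum to at least $\lambda(s)^2/4$. In both cases, (5.7) follows.

Every block lies in one of the sets $Y$: take the first $t'\in\mathbb S$ for which $I(t')$ contains it. The blocks are disjoint. By (5.2), (5.4), and (5.7), the sum of $\Phi$ over them is at most $8C^2(4/T+1)Q^*\le40C^2Q^*$.

Finally, consider the path in Step 3 through the selected ideals. Its extension has the same inversions between blocks as $\sigma'$. Within the blocks, Lemma 5 adds at most $120C^2Q^*/K$ inversions. By (5.5), the length of this path is at most

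$$\bigl(1+162/T+120C^2/K\bigr)Q^*\le(1+\varepsilon)Q^*.$$

Lemma 1 converts the extension found into a correction operation. ∎

The degree of the polynomial in Theorem 4 is $2^{O(1/\varepsilon)}$, so the method is not intended for computation. It shows that, for two operators and the unit penalty, Theorem 3(a) cannot be strengthened to hardness of approximation within any fixed factor greater than 1, unless P = NP.
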